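# Denoising with two large overlapping low-rank patches is as hard as approximate semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local low-rank regularizers add up the nuclear norms of overlapping patches of an image series. No simple proximal mapping is known for them, which led Lobos, Salazar Cavazos, Nadakuditi and Fessler to smooth each nuclear norm with a Huber potential. We prove lower bounds for both the proximal mapping and its smooth substitute.

Our main result is that two patches encode semidefinite programming. Finding an $\varepsilon$-solution of a feasible, normalized linear matrix inequality with bounded variables reduces to one evaluation, to accuracy $\mathrm{poly}(\varepsilon/N)$, of the proximal mapping for two overlapping $2N\times N$ patches. Here $N$ is linear in the order of the inequality plus the total rank of its coefficients. The reduction also works for nested patches, and for the usual regularizer with all cyclic shifts when the patch size and the number of frames grow with $N$.

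Two consequences follow. Unless PSPACE = EXP, accuracy $\varepsilon$ cannot always be reached in $\mathrm{polylog}(N/\varepsilon)$ iterations of polylogarithmic circuit depth. Unconditionally, for large $N$, no finite sequence of arithmetic operations, radicals, and singular value decompositions of any size evaluates the mapping exactly.

Finally, for regularization parameter $\beta$ and any $L\ge1/\beta$, we give a $3\times2$ example on which every Huber potential of curvature at most $L$ misses the proximal point by more than $\sqrt{\beta/L}/50$. The hyperbola attains this order, whereas order $1/L$ is possible without overlap.

## 1. Introduction

Image series that are locally of low rank are often reconstructed by solving¹

$$\hat X\in\arg\min_{X\in\mathbb C^{M\times N}}\ f(X)+\beta\sum_{p}\|\mathcal P_p(X)\|_*. \tag{1.1}$$

The rows of $X$ correspond to voxels and its columns to frames. The function $f$ measures the fit to the data, and $\mathcal P_p$ extracts the rows in the $p$th patch. Dynamic MRI is a standard application [2, 3].

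Each step of a proximal gradient method solves the denoising case of (1.1), where $f(X)=\frac12\|X-Y\|_F^2$. For disjoint patches this takes one singular value decomposition (SVD) per patch [4]. In practice the patches overlap, and no comparable formula is available.

Lobos et al. [1] avoid this difficulty by replacing each nuclear norm with

$$R_\psi(S)=\sum_k\psi(\sigma_k(S)), \tag{1.2}$$

where $\psi$ is a Huber potential. They minimize the resulting smooth cost by nonlinear conjugate gradients, with step sizes taken from quadratic majorizers. Tighter majorizers for the Huber function have since been found [5]. We ask how much room for improvement remains. Could there be an exact formula after all? Could some iterative method be nearly as fast as an SVD? Could a better potential reduce the smoothing error?

Overlap alone does not make a proximal mapping hard. For Euclidean norms of nested groups of coordinates, the mapping is a composition of shrinkage steps [6]. For $\ell_\infty$ norms of arbitrary groups, it is computed by network flows [7]. In the negative direction, Adly, Bourdin and Caubet [8] exclude a class of formulas for $\mathrm{prox}_{f+g}$ that would be valid for all convex $f$ and $g$. That result does not address any particular regularizer.

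Nuclear norm problems can be written as semidefinite programs (SDPs) [9]. The converse is easy if arbitrary linear constraints are allowed, because $\|S\|_*=\operatorname{tr}S$ exactly when $S\succeq0$. A denoising problem has neither constraints nor a forward operator, so the whole SDP has to be stored in the data $Y$. We show that two patches suffice for this. The result is in the spirit of the completeness theorems for structured linear systems [10] and two-commodity flow [11]. We know of no earlier SDP-hardness result for (1.1).

Galois theory has been used to exclude closed forms in geometric optimization [12] and graph drawing [13], and the algebraic degree of generic SDPs is known [14]. We adapt the computational models of [13] by also allowing SVDs of unlimited size.

Regarding smoothing, Wang, Zhang and Xu [15] recently found exact bias exponents for the nuclear norm along a fixed line of matrices. In their setting the Huber function has a better order than the hyperbola. In the worst case over data on two overlapping patches, we show that no Huber potential does.

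Our contributions are the following:

- We reduce the approximate solution of a bounded linear matrix inequality to one two-patch denoising problem of linear size (Theorem 3.1).
- We deduce two lower bounds for patches of growing size: one on iteration counts, assuming PSPACE ≠ EXP (Theorem 4.1), and an unconditional one on exact formulas (Theorem 4.3).
- We determine, up to a constant factor, the best worst-case accuracy of Huber potentials of given curvature on the $3\times2$ two-patch problem (Theorem 5.1).
- We show that the regularizer with all cyclic shifts contains a two-patch problem exactly (Proposition 2.2). The lower bounds therefore apply to it as well, the last one for convex potentials.

Section 2 introduces the two-patch problem. Section 3 describes the reduction, and Section 4 derives its consequences. Section 5 treats the smoothing error, and Section 6 concludes. The appendices contain the proofs.

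¹ We write $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the nuclear, Frobenius and spectral norms, and $\sigma_k(S)$ for the $k$th singular value. We put $\langle A,B\rangle=\operatorname{tr}(AB^*)$ and $|S|=(S^*S)^{1/2}$. The matrix $[A;B]$ is $A$ stacked above $B$, and $\operatorname{diag}$ forms block diagonal matrices.

## 2. Local low-rank regularizers and the two-patch problem

### 2.1. Huber potentials

Following [1], a *Huber potential* is an even differentiable function $\psi$ such that $\omega_\psi(t)=\dot\psi(t)/t$ is bounded, nonnegative and nonincreasing for $t>0$. It need not be convex. We call $\omega_\psi(0):=\sup_{t>0}\omega_\psi(t)$ its *curvature*. If $S=U\operatorname{diag}(\sigma_k)V^*$ is an SVD, then [1, Section 2.2]

$$\nabla R_\psi(S)=U\operatorname{diag}\big(\omega_\psi(\sigma_k)\,\sigma_k\big)V^*. \tag{2.1}$$

Moreover, $R_\psi$ is convex when $\psi$ is. We normalize the hyperbola as $\psi_\delta(t)=\sqrt{t^2+\delta^2}$, which has curvature $1/\delta$. We also use (1.2) with $\psi(t)=|t|$, which gives the nuclear norm.

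### 2.2. The two-patch problem

**Definition 2.1 (Two-patch problem).** Let $X=[X_1;X_2;X_3]$ and $Y=[Y_1;Y_2;Y_3]$ have blocks in $\mathbb C^{m\times N}$, and fix $\kappa\in\{1,2\}$. Put

$$\|X\|_{F,\kappa}^2=\|X_1\|_F^2+\kappa\|X_2\|_F^2+\|X_3\|_F^2,$$

$$\Psi_\psi(X)=\tfrac12\|X-Y\|_{F,\kappa}^2+\beta R_\psi([X_1;X_2])+\beta R_\psi([X_2;X_3]). \tag{2.2}$$

For convex $\psi$, the unique minimizer is denoted by $\mathrm{prox}_{\beta,\psi}(Y)$. For the nuclear norm we write $\mathrm{prox}_\beta(Y)$.

The case $\kappa=1$ is the ordinary proximal mapping for two patches. The case $\kappa=2$ arises from cyclic shifts. Unless one value is specified, our results hold for both.

By uniqueness, every symmetry of a convex cost (2.2) fixes its minimizer. Complex conjugation shows that real data have a real minimizer. Sign changes show that zero rows and columns of $Y$ remain zero. In particular, $Y_3=0$ gives the *nested* regularizer $\|[X_1;X_2]\|_*+\|X_2\|_*$.

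The experiments in [1] use all cyclic translates of a $w\times w$ window. Suppose that $w\ge m$ is even and that the voxel grid is $\mathbb Z_{2w\ell_1}\times\mathbb Z_{w\ell_2}$, so that $M=2w^2\ell_1\ell_2$. Define an image series $\iota(X)\in\mathbb C^{M\times N}$ as follows. If $j\equiv k\pmod w$ with $1\le k\le m$, and

$$i\equiv0,\quad w/2,\quad w,\quad 3w/2\pmod{2w},$$

then voxel $(i,j)$ receives row $k$ of $X_1$, $X_2$, $X_3$, $X_2$, respectively. All other voxels are zero.

**Proposition 2.2 (Cyclic shifts contain the two-patch problem).** *Let $\psi$ be a convex Huber potential or the absolute value. Let $p$ range over all cyclic translates of the window on the grid above. Then the minimizer of*

$$\tfrac12\|S-\iota(Y)\|_F^2+\beta\sum_pR_\psi(\mathcal P_p(S)) \tag{2.3}$$

*is $\iota(\mathrm{prox}_{\beta w^2,\psi}(Y))$, with $\kappa=2$.*

We also need the usual estimate for uniform smoothing (cf. [16]).

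**Proposition 2.3 (Accuracy of the hyperbola).** *For every $Y$,*

$$\|\mathrm{prox}_{\beta,\psi_\delta}(Y)-\mathrm{prox}_\beta(Y)\|_F\le\sqrt{2N\beta\delta}.$$

Both propositions are proved in Appendix A.

## 3. Semidefinite programs as denoising problems

Consider the linear matrix inequality (LMI)

$$F(x)=F_0+\sum_{j=1}^qx_jF_j\succeq0,\qquad x\in[0,1]^q, \tag{3.1}$$

with real symmetric $n\times n$ coefficients. An *$\varepsilon$-solution* is a point $x\in[0,1]^q$ with $F(x)\succeq-\varepsilon I$. A linear objective can be handled by adding one constraint and bisecting.

We take the coefficients in factored form,

$$F_j=P_jP_j^T-Q_jQ_j^T,\qquad P_j,Q_j\in\mathbb R^{n\times r_j},\quad r_j\ge3.$$

An eigendecomposition, padded with zero columns, gives $r_j=\max(3,\operatorname{rank}F_j)$. Another choice, which preserves rationality, is

$$P_j=(I+F_j)/2,\qquad Q_j=(I-F_j)/2. \tag{3.2}$$

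Put $P=[P_1\cdots P_q]$, $Q=[Q_1\cdots Q_q]$, $r=\sum_jr_j$ and

$$N=n+4r.$$

The LMI is *normalized* if $\|F_0\|_2$, $\|P\|_2$ and $\|Q\|_2$ are at most $1$. Rescaling achieves this.

The idea of the reduction is as follows. Let $U=[U_1;K]$ have orthonormal columns and square blocks. By the standard description of the subgradients of the nuclear norm [17], the nonnegative function

$$g(Z)=\big(\|Z\|_*-\langle Z,U\rangle\big)+\big(\|Z_2\|_*-\operatorname{tr}Z_2\big),\qquad Z=[Z_1;Z_2]\in\mathbb R^{2N\times N}, \tag{3.3}$$

vanishes exactly when $Z=UH$ with $H\succeq0$ and $KH\succeq0$. The linear terms of $g$ can be absorbed into the data. Denoising can therefore approximate the projection onto this cone.

Now let $K=EDE^{-1}$ with $D$ positive and diagonal. As in the classical theory of symmetrizers [18], the admissible $H$ are the matrices $E\Lambda E^T$ with $\Lambda\succeq0$ commuting with $D$. Thus the eigenvalues of $K$ impose a block structure on $\Lambda$, while its eigenvectors can store the coefficients of the LMI.

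To carry this out, let $V_j=I_{r_j}-\frac2{r_j}\mathbf 1\mathbf 1^T$ and $V=\operatorname{diag}(V_1,\dots,V_q)$. Each $V_j$ is orthogonal, and all its entries have modulus at least $1/r_j$. For $0<\eta\le1/(40N)$, define the $N\times N$ matrices

$$E=\begin{bmatrix}I_n&Q&Q&P&P\\0&I_r&-I_r&V&-V\\0&0&\eta I_r&0&0\\0&0&0&\eta I_r&0\\0&0&0&0&\eta I_r\end{bmatrix},\qquad
\begin{aligned}C&=\operatorname{diag}(F_0+PP^T,\ I_r,\ 0_{3r}),\\D&=\eta^2\operatorname{diag}(I_n,2,3,\dots,4r+1),\\K&=EDE^{-1}.\end{aligned} \tag{3.4}$$

We will check that $\|K\|_2\le1/2$. Set $U_1=(I-K^TK)^{1/2}$ and $U=[U_1;K]$. The data are

$$Y_1=U_1(I+\eta^{14}C),\qquad Y_2=\kappa^{-1}(I+K)+\eta^{14}KC,\qquad Y_3=0. \tag{3.5}$$

To read a point from a matrix $X$, form

$$\Lambda(X)=\eta^{-14}E^{-1}U^T\operatorname{Re}[X_1;X_2]\,E^{-T}.$$

With $k_j=1+r_1+\dots+r_{j-1}$, let

$$x_j(X)=\operatorname{clip}\big(\Lambda(X)_{n+k_j,\,n+k_j}+\Lambda(X)_{n+r+k_j,\,n+r+k_j}\big), \tag{3.6}$$

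where clip is the projection onto $[0,1]$.

**Theorem 3.1 (Two patches encode semidefinite programming).** *Suppose that (3.1) is normalized and has a solution. Let $0<\eta\le1/(40N)$, and define $Y\in\mathbb R^{3N\times N}$ by (3.5). Then $\|Y\|_2\le3$, and*

$$\|X-\mathrm{prox}_1(Y)\|_F\le\eta^{19}\quad\Longrightarrow\quad F(x(X))\succeq-6N^{3/2}\eta\,I.$$

Appendix B contains the proof. For $\varepsilon\le1$, the choice $\eta=\varepsilon/(40N^{3/2})$ yields an $\varepsilon$-solution. Building $Y$ and reading off $x$ take one SVD and a constant number of matrix products of size $N$.

**Remark 3.2.** Since $Y_3=0$, the theorem applies to nested patches. The composition formula for nested groups [6] solves the nested problem when $N=1$ and $\kappa=1$, so the hardness comes from having many frames. By Proposition 2.2, the theorem also applies to (2.3) with $w\ge N$ and $\beta=w^{-2}$. By Proposition 2.3, it applies to the smooth cost with the hyperbola, using $\delta=\eta^{38}/(8N)$ and accuracy $\eta^{19}/2$.

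**Remark 3.3.** For a graph with $v$ vertices, bounding the dual of the max-cut relaxation is an LMI of order $v+1$ with $v$ coefficients of rank two. This gives $N=13v+1$. A routine that denoised two patches with polylogarithmically many SVDs and matrix products of size $O(N)$ would thus compute the value of that relaxation to high accuracy at the same cost, up to logarithmic factors.

## 4. Lower bounds for iterative methods and exact formulas

### 4.1. Iterative methods

Consider the following task. The input consists of integers $N$ and $b$ and a matrix $Y\in[-4,4]^{3N\times N}$ whose entries are multiples of $2^{-b}$. The output is a matrix, written in binary, within Frobenius distance $2^{-b}$ of $\mathrm{prox}_1(Y)$.

**Theorem 4.1 (Conditional lower bound on iterations).** *If a deterministic algorithm performs this task in work space $\mathrm{poly}(b+\log N)$, then* PSPACE = EXP. *In particular, unless* PSPACE = EXP, *the task cannot be performed by $\mathrm{poly}(b+\log N)$ iterations that are uniform Boolean circuits of depth $\mathrm{poly}(b+\log N)$. Both statements also hold for $\mathrm{prox}_{1,\psi_\delta}$ with $\delta=4^{-b}/(2N)$.*

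The proof is in Appendix C. It combines Theorem 3.1 with a theorem of Kalai, Raz and Rothblum [19]. The use of their theorem for space lower bounds on linear programming is due to Kalai and Raz [20].

The depth restriction allows matrix products, linear solves [21], and rational matrix functions of degree $\mathrm{poly}(b+\log N)$, all at $\mathrm{poly}(b+\log N)$ bits of precision. Such rational functions approximate singular value thresholding, by Newman's theorem [22]. The bound therefore covers gradient, reweighted least squares and Newton iterations assembled from these operations, including continuation in $\delta$.

### 4.2. Exact formulas

**Definition 4.2 (Numbers computable with SVDs).** For $d\ge5$, let $\mathbb K_d$ be the smallest subfield of $\mathbb C$ that is closed under:

1. complex conjugation and radicals of any order;
2. taking roots of nonzero polynomials of degree less than $d$;
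3. taking eigenvalues of Hermitian matrices of any size.

Every matrix over $\mathbb K_d$ has an SVD over $\mathbb K_d$, obtained from the eigenvalues by elimination and Gram–Schmidt. When singular vectors are not unique, we assume that an SVD routine returns such a choice. An algorithm that uses arithmetic, SVDs and operations 1–3, with inputs and constants in $\mathbb K_d$, then never leaves this field, however it branches.

**Theorem 4.3 (Nonexistence of an exact formula).** *There is an absolute constant $c_0$ with the following property. For every $k\ge3$, $d=2^k$ and $N\ge c_0k$, there is a real matrix $Y\in\mathbb K_d^{3N\times N}$ with $Y_3=0$ such that some entry of $\mathrm{prox}_1(Y)$ lies outside $\mathbb K_d$.*

Appendix D contains the proof. Thus SVDs of unlimited size do not suffice, even together with a solver for polynomials of degree up to a fixed exponential in $N$.

## 5. Optimal accuracy of Huber-based smoothing

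The curvature of $\psi$ controls the conditioning of the smooth cost and the majorizers in [1]. It is therefore natural to ask which potential of curvature at most $L$ best approximates the nuclear norm solution.

For one patch, take the Huber function, equal to $Lt^2/2$ for $|t|\le1/L$ and to $|t|-1/(2L)$ otherwise. Its proximal mapping agrees with soft thresholding on singular values above $\beta+1/L$. On the others, both outputs lie in $[0,1/L]$. The error is thus at most $1/L$ per singular value. A single shared voxel changes this order.

**Theorem 5.1 (Lower bound for all Huber potentials).** *Let $m=1$, $N=2$ and $\beta L\ge1$. Put $\theta=(\beta L)^{-1/2}$, $\nu=\sqrt{1+\theta^2}$ and*

$$Y=\beta\begin{bmatrix}1+1/\nu&\theta/\nu\\ \theta+2\theta/(\kappa\nu)&0\\ 1+1/\nu&-\theta/\nu\end{bmatrix}.$$

*For every Huber potential $\psi$ with $\omega_\psi(0)\le L$, convex or not, every stationary point $X\in\mathbb C^{3\times2}$ of $\Psi_\psi$ satisfies*

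$$\|X-\mathrm{prox}_\beta(Y)\|_F>\tfrac1{50}\sqrt{\beta/L}.$$

The proof is in Appendix E. By Proposition 2.3, the hyperbola with $\delta=1/L$ has error at most $2\sqrt{\beta/L}$ for all data of this size. The potential used in [1] is therefore optimal here up to a constant factor. The same $Y$ defeats every potential of curvature at most $L$, so tuning $\psi$ to the data does not help.

Adding zero frames and applying Proposition 2.2 gives the following.

**Corollary 5.2 (Lower bound with all cyclic shifts).** *In the setting of Proposition 2.2, let $N\ge2$ and $\beta w^2L\ge1$. There are data such that, for every convex Huber potential with $\omega_\psi(0)\le L$, the minimizer of (2.3) differs from the nuclear norm minimizer by more than $\frac1{50}\sqrt{M\beta/(2L)}$ in Frobenius norm.*

This includes the geometry of the experiments in [1]: a $128\times128$ grid, $8\times8$ patches and 40 frames.

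## 6. Discussion and conclusion

Denoising one patch takes one SVD, while denoising two large overlapping patches is as hard as approximately solving a general bounded SDP. This supports the decision in [1] to work without an exact proximal mapping. It also limits what smoothing can achieve. The smooth problem inherits the hardness when $\delta$ is small, and a guaranteed accuracy $\varepsilon$ requires curvature of order $\beta/\varepsilon^2$ for every Huber potential.

These are worst-case statements. Theorems 3.1, 4.1 and 4.3 need the patch size and the number of frames to grow, and they do not predict running times on typical MRI data. Theorem 5.1 holds at a fixed size, but its data depend on $L$. It measures the distance to the nuclear norm solution, which need not be the best estimate of the true image.

We have not optimized the exponent 19 in Theorem 3.1. Its best value is an open question, and it would determine how well convergence rates for denoising transfer to general SDPs. We also do not know whether exact SDP feasibility reduces to exact two-patch denoising in polynomial bit complexity.

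## Appendix A. Proofs of Propositions 2.2 and 2.3

The cost (2.3) is strongly convex. It is invariant under translation by $(2w,0)$ or $(0,w)$, under the reflection $(i,j)\mapsto(-i,j)$, and under a sign change at any voxel not used by $\iota$. Its minimizer is fixed by these maps, so it has the form $\iota(X)$.

Every window meets exactly two consecutive lines $i\equiv0\pmod{w/2}$, and it contains each residue of $j$ modulo $w$ once. Up to row order and zero rows, half of the $M$ patches of $\iota(X)$ equal $[X_1;X_2]$ and half equal $[X_2;X_3]$. Zero rows change $R_\psi$ only by a constant. Also $\|\iota(X)\|_F^2=\ell_1\ell_2\|X\|_{F,2}^2$. Up to a constant, (2.3) at $\iota(X)$ is therefore $\ell_1\ell_2$ times (2.2) with $\kappa=2$ and parameter $\beta w^2$. This proves Proposition 2.2.

For Proposition 2.3, let $\Delta=\Psi_{\psi_\delta}-\Psi_{|\cdot|}$. The two patches have at most $2N$ singular values in total, so $0\le\Delta\le2N\beta\delta$. Let $\hat X$ and $\tilde X$ minimize $\Psi_{|\cdot|}$ and $\Psi_{\psi_\delta}$. Adding the strong convexity inequalities at these two minimizers gives

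$$\|\tilde X-\hat X\|_F^2\le\Delta(\hat X)-\Delta(\tilde X)\le2N\beta\delta.\qquad\blacksquare$$

## Appendix B. Proof of Theorem 3.1

We first make the description of the zeros of (3.3) quantitative.

**Lemma B.1.** *Let $S$ and $U$ be real matrices of the same size with $U^TU=I$. Then*

$$\big\|S-U|S|\big\|_F^2\le2\|S\|_2\big(\|S\|_*-\langle S,U\rangle\big).$$

*Proof.* Write $S=\sum_i\sigma_iu_iv_i^T$. Then $S-U|S|=\sum_i\sigma_i(u_i-Uv_i)v_i^T$. Its squared norm is

$$2\sum_i\sigma_i^2(1-u_i^TUv_i)\le2\sigma_1\sum_i\sigma_i(1-u_i^TUv_i),$$

which is the claimed bound. ∎

**Step 1: norm estimates.** Since $N\ge13$, we have $\eta\le1/520$. Let $T=[T_1\ T_2]$ consist of the first $n+r$ rows of $E$, with $T_1$ square. Then

$$TT^T=\operatorname{diag}(I+2QQ^T+2PP^T,\ 4I),$$

so $\|T\|_2^2\le5$ and $\|E\|_2^2\le6$. Moreover,

$$T_1^{-1}=\begin{bmatrix}I&-Q\\0&I\end{bmatrix},\qquad E^{-1}=\begin{bmatrix}T_1^{-1}&-\eta^{-1}T_1^{-1}T_2\\0&\eta^{-1}I\end{bmatrix}. \tag{B.1}$$

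Hence $\|E^{-1}\|_2\le2+(2\sqrt5+1)/\eta\le8/\eta$. As $\|D\|_2\le N\eta^2$, we get $\|K\|_2\le8\sqrt6\,N\eta\le1/2$. Thus $U$ is well defined and $U^TU=I$. Since $\|C\|_2\le2$, we have $\|Y\|_2\le2+2\eta^{14}\le3$. This step does not use feasibility.

**Step 2: rescaling the cost.** The minimizer $\hat X=\mathrm{prox}_1(Y)$ is real and has $\hat X_3=0$. Substitute $[X_1;X_2]=\eta^{14}Z$ and expand the square using (3.5). Up to an additive constant and the factor $\eta^{28}$, the cost becomes

$$\tfrac12\|Z-UC\|_{F,\kappa}^2+\eta^{-14}g(Z). \tag{B.2}$$

Its minimizer is $\hat Z=\eta^{-14}[\hat X_1;\hat X_2]$.

The matrices $\Lambda\succeq0$ that commute with $D$ are

$$\Lambda=\operatorname{diag}(W,A_+,A_-,B_+,B_-), \tag{B.3}$$

where $W\succeq0$ has order $n$ and $A_\pm,B_\pm$ are nonnegative diagonal matrices of order $r$. Put $A=A_++A_-$ and $B=B_++B_-$. The diagonal blocks of $T\Lambda T^T$ are

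$$W+QAQ^T+PBP^T\qquad\text{and}\qquad A+VBV^T. \tag{B.4}$$

Its upper right block is $Q(A_+-A_-)+P(B_+-B_-)V^T$. With $\Xi(x)=\operatorname{diag}(x_1I_{r_1},\dots,x_qI_{r_q})$, we also have

$$F(x)+Q\,\Xi(x)\,Q^T+P\,(I-\Xi(x))\,P^T=F_0+PP^T. \tag{B.5}$$

**Step 3: a solution of the LMI gives a small cost.** Let $x^*$ solve (3.1). Define $\Lambda^*$ by (B.3) with

$$W=F(x^*),\qquad A_\pm=\Xi(x^*)/2,\qquad B_\pm=(I-\Xi(x^*))/2.$$

Since $V$ commutes with $\Xi(x^*)$, (B.4) and (B.5) give $T\Lambda^*T^T=\operatorname{diag}(F_0+PP^T,I)$. The trailing $3r\times3r$ block of $\Lambda^*$ has norm at most $1/2$. Therefore

$$\|E\Lambda^*E^T-C\|_2\le\tfrac{\sqrt5}2\eta+\tfrac12\eta^2\le1.2\,\eta.$$

The matrix $Z^*=UE\Lambda^*E^T$ has lower block $ED\Lambda^*E^T\succeq0$, so $g(Z^*)=0$. The value of (B.2) at $Z^*$ is thus at most $2N\eta^2$. It follows that

$$\|\hat Z-UC\|_F\le2\sqrt N\eta,\qquad g(\hat Z)\le2N\eta^{16}\le\eta^{14}/6,\qquad\|\hat Z\|_2\le3. \tag{B.6}$$

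**Step 4: the minimizer has nearly the required block structure.** Put $H=|\hat Z|$. Apply Lemma B.1 to $(\hat Z,U)$ and to $(\hat Z_2,I)$. By (B.6),

$$\|\hat Z-UH\|_F\le\eta^7,\qquad\big\|\hat Z_2-|\hat Z_2|\big\|_F\le\eta^7. \tag{B.7}$$

So $KH$ is within $2\eta^7$ of a symmetric matrix, and $\|KH-HK^T\|_F\le4\eta^7$. For $\hat\Lambda=E^{-1}HE^{-T}\succeq0$, this gives

$$\|D\hat\Lambda-\hat\Lambda D\|_F=\|E^{-1}(KH-HK^T)E^{-T}\|_F\le256\,\eta^5.$$

Let $\Lambda$ be the block diagonal part of $\hat\Lambda$ with respect to the eigenspaces of $D$. It has the form (B.3). Distinct eigenvalues of $D$ differ by at least $\eta^2$, so $\|\hat\Lambda-\Lambda\|_F\le256\eta^3\le\eta^2$. Combining this with (B.6) and (B.7) yields

$$\|E\Lambda E^T-C\|_F\le6\eta^2+\eta^7+2\sqrt N\eta\le\rho:=3\sqrt N\eta. \tag{B.8}$$

**Step 5: reading off the solution.** Let $a_k$ and $b_k$ be the diagonal entries of the matrices $A$ and $B$ belonging to this $\Lambda$. By (B.4) and (B.8),

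$$\|AV+VB-V\|_F=\|A+VBV^T-I\|_F\le\rho.$$

The $(k,l)$ entry of the first matrix is $(a_k+b_l-1)V_{kl}$. Hence

$$|a_k+b_l-1|\le r\rho \tag{B.9}$$

whenever $k$ and $l$ belong to the same block $V_j$. In particular, $0\le a_k\le1+r\rho$.

Suppose that $\|X-\hat X\|_F\le\eta^{19}$. By (B.7),

$$\|\Lambda(X)-\hat\Lambda\|_F\le64\eta^{-2}(\eta^5+\eta^7)\le\eta^2/2.$$

The argument of clip in (3.6) is therefore within $\eta^2\le r\rho$ of $a_{k_j}$. Writing $x=x(X)$, we obtain $|x_j-a_{k_j}|\le2r\rho$. Two applications of (B.9) now give

$$\|B-(I-\Xi(x))\|_2\le3r\rho,\qquad\|A-\Xi(x)\|_2\le4r\rho.$$

By (B.8), the first block in (B.4) is within $\rho$ of $F_0+PP^T$. Comparing it with (B.5) shows that

$$\|F(x)-W\|_2\le\rho+7r\rho\le2N\rho=6N^{3/2}\eta.$$

Since $W\succeq0$, the theorem follows. ∎

## Appendix C. Proof of Theorem 4.1

In a one-round multi-prover proof, a verifier sends a tuple $u$ of queries, one to each prover, and receives a tuple $a\in\mathcal A$ of answers. A strategy is a family of distributions $x(\cdot\mid u)$ on $\mathcal A$. It is *$\mu$-no-signaling* if, whenever $u$ and $u'$ agree on a set of provers, the marginals of $x(\cdot\mid u)$ and $x(\cdot\mid u')$ on that set are within total variation distance $\mu$.

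We use the main multi-prover theorem of [19], in its statistical no-signaling form, specialized to exponential time.

**Theorem C.1 (Kalai, Raz and Rothblum).** *Every language in* EXP *has a one-round multi-prover proof with a probabilistic polynomial-time verifier, and a polynomial $s$, such that the following hold for inputs of length $\ell$.*

1. *If the input is in the language, some $0$-no-signaling strategy is accepted with probability at least $2/3$.*
2. *Otherwise, every $2^{-s(\ell)}$-no-signaling strategy is accepted with probability at most $1/3$.*

Fix such a language and an input. Take variables $x(a\mid u)\in[0,1]$ and impose three families of linear constraints:

- each $x(\cdot\mid u)$ sums to one;
- the marginals in the no-signaling condition agree entrywise;
- the acceptance probability is at least $2/3$.

Write each equality as two inequalities. The system has size $2^{\mathrm{poly}(\ell)}$. Its coefficients lie in $[-1,1]$, have a common denominator with $\mathrm{poly}(\ell)$ bits, and are computable in polynomial space. For an input in the language it is feasible.

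Conversely, suppose that $x\in[0,1]^q$ violates each constraint by at most $\zeta=2^{-s(\ell)}/(12|\mathcal A|)$. Normalizing $x(\cdot\mid u)$ changes it by at most $\zeta$ in $\ell_1$. The resulting strategy is $(|\mathcal A|+2)\zeta$-no-signaling, and it is accepted with probability at least $2/3-2\zeta>1/3$. The input is then in the language.

Write the system as a diagonal LMI, factor it by (3.2), and normalize it by a power of four. Choose $\eta=2^{-\mathrm{poly}(\ell)}$ small enough that Theorem 3.1 guarantees violation at most $\zeta$ in the original scale. Then, for any $X$ within $\eta^{19}$ of $\mathrm{prox}_1(Y)$, the input is in the language if and only if $x(X)$ has violation at most $\zeta$.

It remains to perform this test in polynomial space. By (B.1), the matrices $E$, $E^{-1}$, $C$ and $K$ are obtained from a constant number of products of explicit rational matrices. Since $\|K^TK\|_2\le1/4$, the first $b$ terms of the binomial series for $U_1$ give a rational $\tilde U$ with $\|\tilde U-U\|_2\le2^{-b}$. For $b=\mathrm{poly}(\ell)$, each entry of these matrices is computable in polynomial space by summing over index paths. So is a dyadic approximation to $Y$ with entrywise error $O(2^{-b})$.

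Run the assumed algorithm on this approximation. The proximal mapping is nonexpansive in $\|\cdot\|_{F,\kappa}$, so the output $X$ is within $O(N2^{-b})$ of $\mathrm{prox}_1(Y)$. By Proposition 2.3, the same holds if the algorithm solves the smoothed problem.

Using $\tilde U$ in (3.6) amounts to adding $U(\tilde U-U)^T[X_1;X_2]$ to $[X_1;X_2]$. This is another perturbation of size $O(N2^{-b})$. A choice $b=O(\log(N/\eta))=\mathrm{poly}(\ell)$ makes the total error at most $\eta^{19}$.

We have composed a constant number of polynomial-space computations, whose intermediate outputs can be recomputed when needed. Hence the language is in PSPACE.

Finally, the iterations in the second statement compose to a uniform circuit of depth $\mathrm{poly}(b+\log N)$. Such a circuit can be evaluated in space $\mathrm{poly}(b+\log N)$ [23]. ∎

## Appendix D. Proof of Theorem 4.3

Theorem 3.1 is only approximate, so we need to transfer a Galois obstruction from a limit to nearby points.

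**Lemma D.1.** *Let $\xi(t)$ be a real function, defined for large $t$, whose graph is semialgebraic over $\mathbb Q$. Suppose that $\xi(t)\to\alpha$ as $t\to\infty$. Suppose also that the minimal polynomial of $\alpha$ has degree $d\ge5$, Galois group $S_d$, and a nonreal root. Then $\xi(t)\notin\mathbb K_d$ for infinitely many positive integers $t$.*

*Proof.* For large $t$ we have $h(t,\xi(t))=0$ for some irreducible $h\in\mathbb Q[t,z]$. By the Newton–Puiseux theorem, the roots $\xi_1,\dots,\xi_s$ of $h$ are Laurent series in some $t^{-1/e}$ with coefficients in $\overline{\mathbb Q}$. They converge for large real $t$, where we take $t^{1/e}>0$. We may assume that $\xi=\xi_1$ there. Let $\mathcal G\le S_s$ be the Galois group of $h$ over $\mathbb Q(t)$.

The group $\operatorname{Gal}(\overline{\mathbb Q}/\mathbb Q)$ acts on the coefficients of these series. Let $\mathcal D\le\mathcal G$ be its image, and let $c\in\mathcal D$ be the image of complex conjugation. The constant term of $\xi_1$ is $\alpha$, so every conjugate of $\alpha$ is the constant term of some $\xi_i$. The action on these conjugates therefore defines a surjective homomorphism

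$$\pi:\mathcal D\to S_d.$$

We have $\pi(c)\ne1$, and $\pi(g)$ fixes $\alpha$ whenever $g$ fixes $\xi_1$.

For a large integer $t_0$, the numbers $\xi_i(t_0)$ are distinct. Let $\mathbb L$ be the field they generate. The polynomial

$$\prod_{g\in\mathcal G}\Big(z-\sum_iu_i\xi_{g(i)}\Big)$$

in $z,u_1,\dots,u_s$ has coefficients in $\mathbb Q(t)$. Evaluating it at $t_0$ shows that $\operatorname{Gal}(\mathbb L/\mathbb Q)$, as a permutation group, is contained in $\mathcal G$. By Hilbert's irreducibility theorem [24, Chapter 3], equality holds for infinitely many positive integers $t_0$. Fix such a large $t_0$. Complex conjugation acts on $\mathbb L$ as $c$.

Suppose that $\xi_1(t_0)\in\mathbb K_d$. Then there is a tower of conjugation-invariant fields

$$\mathbb Q=\mathbb F_0\subset\dots\subset\mathbb F_l,\qquad\xi_1(t_0)\in\mathbb F_l.$$

Each $\mathbb F_{i+1}$ is the splitting field over $\mathbb F_i$ of one of the following:

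- $f\bar f$, where $f\in\mathbb F_i[z]$ is a binomial $z^j-a$ or has degree less than $d$;
- the characteristic polynomial of a Hermitian matrix over $\mathbb F_i$.

Let $\mathcal G_i\le\mathcal G$ be the restriction of $\operatorname{Gal}(\overline{\mathbb Q}/\mathbb F_i)$ to $\mathbb L$, and put $\mathcal H_i=\pi(\mathcal D\cap\mathcal G_i)$. Then $\mathcal H_{i+1}$ is normal in $\mathcal H_i$, and the quotient is a subquotient of $\operatorname{Gal}(\mathbb F_{i+1}/\mathbb F_i)$.

Now $\mathcal H_0=S_d$, while $\mathcal H_l$ fixes $\alpha$. So for some $i$ the group $\mathcal H_i$ contains the alternating group $A_d$ and $\mathcal H_{i+1}$ does not. Since $d\ge5$, normality forces $\mathcal H_{i+1}=1$. Thus $A_d$ is a subquotient of $\operatorname{Gal}(\mathbb F_{i+1}/\mathbb F_i)$.

For a step of the first kind, that Galois group is solvable or embeds in $S_{d-1}\times S_{d-1}$. Both are impossible, because $A_d$ is nonabelian and simple, and its order exceeds $(d-1)!$.

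For a step of the second kind, let $\tau$ be complex conjugation and let $\sigma\in\operatorname{Gal}(\overline{\mathbb Q}/\mathbb F_i)$. The commutator $\tau\sigma\tau\sigma^{-1}$ fixes $\mathbb F_i$. It also fixes the adjoined eigenvalues, since they are all real and $\sigma$ permutes them. Hence

$$cgcg^{-1}\in\mathcal D\cap\mathcal G_{i+1}\qquad\text{for all }g\in\mathcal D\cap\mathcal G_i.$$

Applying $\pi$, we find that $\pi(c)\ne1$ commutes with $A_d$. This is impossible too. ∎

We now prove the theorem. For $d=2^k$, consider the SDP

$$\max z_0\quad\text{subject to}\quad\begin{bmatrix}1&z_{i-1}\\z_{i-1}&z_i\end{bmatrix}\succeq0\quad(1\le i\le k),\qquad z_k\le1+z_0.$$

Its value is the positive root $\alpha$ of $z^d-z-1$. This polynomial has Galois group $S_d$ [25]. Being strictly convex, it has at most two real roots.

The point $z_i=1/2$ is strictly feasible, so the dual SDP attains the same value [26]. The dual variable can be taken with the same block structure. Combine primal feasibility, dual feasibility, and the condition that the dual objective is at most $z_0$. This gives a feasible rational LMI, and by weak duality all its solutions have $z_0=\alpha$. It has order $O(k)$ and $O(k)$ variables, each appearing in $O(1)$ entries.

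Choose an integer $B$ that bounds the coordinates of one solution, and replace each variable by $B(2x_j-1)$, with $x_1$ corresponding to $z_0$. Apply (3.2) to each $F_j$ on a principal submatrix of bounded order at least three that contains its support. Normalize by a rational square. We obtain a feasible rational instance of (3.1) with $N\le c_0k$. All its solutions have $x_1=\alpha'=(1+\alpha/B)/2$.

Let $Y(t)$ be the data (3.5) for $\eta=1/t$, and put $\xi(t)=x_1(\mathrm{prox}_1(Y(t)))$. By the Tarski–Seidenberg theorem, $\xi$ is semialgebraic over $\mathbb Q$. By Theorem 3.1, every limit point of $x(\mathrm{prox}_1(Y(t)))$ as $t\to\infty$ solves the LMI. Compactness of $[0,1]^q$ gives $\xi(t)\to\alpha'$.

Lemma D.1 provides an integer $t_0\ge40N$ with $\xi(t_0)\notin\mathbb K_d$. For this $t_0$, the matrices $E$, $C$ and $K$ are rational, so $U$ and $Y(t_0)$ have entries in $\mathbb K_d$. If $\mathrm{prox}_1(Y(t_0))$ also had all its entries in $\mathbb K_d$, then (3.6) would give $\xi(t_0)\in\mathbb K_d$, a contradiction. Padding with zero rows and columns handles every larger $N$. ∎

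## Appendix E. Proof of Theorem 5.1

Divide $X$ and $Y$ by $\beta$ and replace $\psi(t)$ by $\psi(\beta t)/\beta$. This reduces the claim to $\beta=1$, with curvature at most $\theta^{-2}$ and $0<\theta\le1$.

We first identify the proximal point. Let

$$\hat X=\begin{bmatrix}1&0\\\theta&0\\1&0\end{bmatrix},\qquad G_1=\frac1\nu\begin{bmatrix}1&\theta\\\theta&-1\end{bmatrix},\qquad G_2=\frac1\nu\begin{bmatrix}\theta&1\\1&-\theta\end{bmatrix}.$$

Each $G_i$ is orthogonal. Its inner product with the $i$th patch of $\hat X$ is $\nu$, the nuclear norm of that patch, so it is a subgradient there. Since

$$\operatorname{diag}(1,\kappa,1)(Y-\hat X)=[G_1;0]+[0;G_2],$$

we have $\hat X=\mathrm{prox}_1(Y)$.

Suppose that $X$ is stationary for $\Psi_\psi$ and that $\|X-\hat X\|_F\le e:=\theta/50$. Write $x_i$ and $y_i$ for the rows of $X$ and $Y$. For $i\in\{1,3\}$, let $S_i=[x_i;x_2]$. Its singular values satisfy $\sigma_1\ge0.98$ and $\sigma_2\le0.02$, so $\sigma_1^2-\sigma_2^2\ge0.96$.

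Interpolating $\omega_\psi$ linearly in $\sigma^2$ at these two values, we can rewrite (2.1) as

$$\nabla R_\psi(S_i)=(a_iI-\gamma_iS_iS_i^*)S_i,\qquad\gamma_i=\frac{\omega_\psi(\sigma_2)-\omega_\psi(\sigma_1)}{\sigma_1^2-\sigma_2^2}\in\Big[0,\frac1{0.96\,\theta^2}\Big], \tag{E.1}$$

for some real $a_i$. Stationarity with respect to $x_i$ reads

$$y_i=(1+a_i-\gamma_i\,x_ix_i^*)\,x_i-\gamma_i\,(x_ix_2^*)\,x_2.$$

Write $u\wedge v=u_1v_2-u_2v_1$. Taking the wedge product with $x_i$ gives

$$x_i\wedge y_i=-\gamma_i\,(x_ix_2^*)\,(x_i\wedge x_2). \tag{E.2}$$

Since $\|y_i\|\le2$ and $\nu\le\sqrt2$, closeness to $\hat X$ implies

$$\Big|x_1\wedge y_1-\frac\theta\nu\Big|,\ \Big|x_3\wedge y_3+\frac\theta\nu\Big|\le2e\le0.06\,\frac\theta\nu,\qquad|x_ix_2^*-\theta|\le3e=0.06\,\theta,\qquad|X_{i1}-1|\le0.02.$$

In particular the left side of (E.2) is nonzero, so $\gamma_i>0$. Define

$$\lambda_1=\frac{X_{31}\,(x_1\wedge y_1)}{x_1x_2^*},\qquad\lambda_3=-\frac{X_{11}\,(x_3\wedge y_3)}{x_3x_2^*}.$$

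The estimates above give $|\nu\lambda_i-1|\le1.02\cdot1.06/0.94-1<0.16$. Hence $\operatorname{Re}\lambda_i>1/2$.

Now substitute (E.2) into the identity

$$X_{11}\,(x_3\wedge x_2)-X_{31}\,(x_1\wedge x_2)=-X_{21}\,(x_1\wedge x_3).$$

The result is

$$\frac{\lambda_1}{\gamma_1}+\frac{\lambda_3}{\gamma_3}=-X_{21}\,(x_1\wedge x_3).$$

By (E.1), the real part of the left side exceeds $0.96\,\theta^2$. The right side has modulus at most $(\theta+e)(2e+e^2)<0.07\,\theta^2$. This contradiction proves the theorem. ∎

## References

[1] R. A. Lobos, J. Salazar Cavazos, R. R. Nadakuditi, and J. A. Fessler, *Smooth optimization using global and local low-rank regularizers*, arXiv:2505.06073, 2025.

[2] J. Trzasko and A. Manduca, *Local versus global low-rank promotion in dynamic MRI series reconstruction*, Proc. ISMRM, 2011.

[3] A. Saucedo, S. Lefkimmiatis, N. Rangwala, and K. Sung, *Improved computational efficiency of locally low rank MRI reconstruction using iterative random patch adjustments*, IEEE Trans. Med. Imaging, 36 (2017).

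[4] J.-F. Cai, E. J. Candès, and Z. Shen, *A singular value thresholding algorithm for matrix completion*, SIAM J. Optim., 20 (2010).

[5] C. Kümmerle, T. Masak, and D. Stöger, *Tight majorizations and convergence rates of nuclear norm minimization IRLS*, arXiv:2608.23765, 2026.

[6] R. Jenatton, J. Mairal, G. Obozinski, and F. Bach, *Proximal methods for hierarchical sparse coding*, J. Mach. Learn. Res., 12 (2011).

[7] J. Mairal, R. Jenatton, G. Obozinski, and F. Bach, *Convex and network flow optimization for structured sparsity*, J. Mach. Learn. Res., 12 (2011).

[8] S. Adly, L. Bourdin, and F. Caubet, *On a decomposition formula for the proximal operator of the sum of two convex functions*, arXiv:1707.08509, 2017.

[9] B. Recht, M. Fazel, and P. A. Parrilo, *Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization*, SIAM Rev., 52 (2010).

[10] R. Kyng and P. Zhang, *Hardness results for structured linear systems*, Proc. FOCS, 2017.

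[11] M. Ding, R. Kyng, and P. Zhang, *Two-commodity flow is equivalent to linear programming under nearly-linear time reductions*, Proc. ICALP, 2022.

[12] C. Bajaj, *The algebraic degree of geometric optimization problems*, Discrete Comput. Geom., 3 (1988).

[13] M. J. Bannister, W. E. Devanny, D. Eppstein, and M. T. Goodrich, *The Galois complexity of graph drawing*, J. Graph Algorithms Appl., 19 (2015).

[14] J. Nie, K. Ranestad, and B. Sturmfels, *The algebraic degree of semidefinite programming*, Math. Program., 122 (2010).

[15] H. Wang, Y. Zhang, and Y. Xu, *Smoothing bias and direction recovery at boundary minima of the nuclear norm along matrix lines*, arXiv:2611.22963, 2026.

[16] Y. Nesterov, *Smooth minimization of non-smooth functions*, Math. Program., 103 (2005).

[17] G. A. Watson, *Characterization of the subdifferential of some matrix norms*, Linear Algebra Appl., 170 (1992).

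[18] O. Taussky, *The role of symmetric matrices in the study of general matrices*, Linear Algebra Appl., 5 (1972).

[19] Y. T. Kalai, R. Raz, and R. D. Rothblum, *How to delegate computations: the power of no-signaling proofs*, J. ACM, 69 (2022); preliminary version in Proc. STOC, 2014.

[20] Y. T. Kalai and R. Raz, *On the space complexity of linear programming with preprocessing*, ECCC Report TR14-170, 2014.

[21] L. Csanky, *Fast parallel matrix inversion algorithms*, SIAM J. Comput., 5 (1976).

[22] D. J. Newman, *Rational approximation to $|x|$*, Michigan Math. J., 11 (1964).

[23] A. Borodin, *On relating time and space to size and depth*, SIAM J. Comput., 6 (1977).

[24] J.-P. Serre, *Topics in Galois Theory*, 2nd ed., A K Peters, 2008.

[25] H. Osada, *The Galois groups of the polynomials $X^n+aX^l+b$*, J. Number Theory, 25 (1987).

[26] L. Vandenberghe and S. Boyd, *Semidefinite programming*, SIAM Rev., 38 (1996).
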